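# A short convergence proof for double direction methods for convex constrained uniformly monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Halilu, Majumder, Waziri, Awwal and Ahmed introduced the double direction methods DDDM and HDDM for convex constrained nonlinear equations. Their main theorem states that $\liminf_{k\to\infty}\|F(x_k)\|=0$ when $F$ is Lipschitz continuous and uniformly monotone on $\mathbb R^n$ and has a zero in the constraint set. We give a short, self-contained proof under the same assumptions and for all admissible parameters. It consists of one estimate for the line search and one chain of inequalities, in which the denominator of the projection step cancels. It needs no boundedness lemma, no estimate of the acceleration parameter beyond its positivity, and no argument by contradiction. Under the same assumptions, it also shows that the residuals are square summable and that the iterates converge Q-linearly.

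**Keywords** Double direction method · Hyperplane projection · Uniformly monotone equations · Cocoercivity · Global convergence

**Mathematics Subject Classification** Primary 65K05; Secondary 90C30 · 47H05

## 1 Introduction

Many equilibrium and optimization models lead to the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. We write $\|\cdot\|$ for the Euclidean norm and $F_k$ for $F(x_k)$.

**Definition 1.1** The mapping $F$ is *uniformly monotone* with constant $c>0$ if

$$(F(x)-F(y))^T(x-y)\ge c\|x-y\|^2,\qquad \forall x,y\in\mathbb R^n. \tag{1.2}$$

It is *monotone* if (1.2) holds with $c=0$.

Solodov and Svaiter (1999) solved monotone equations by finding a point $z_k$ through a line search and projecting $x_k$ onto the hyperplane through $z_k$ with normal $F(z_k)$. The projected point is $x_k-\lambda_kF(z_k)$, where

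$$\lambda_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{1.3}$$

Wang et al. (2007) added convex constraints. Zhang and Zhou (2006) and Yu et al. (2009) used search directions that are scalar multiples of $-F_k$. The methods DDDM and HDDM of Halilu et al. (2021) also use such directions, with a step length $\alpha_k+\alpha_k^2\gamma_k$ that involves an acceleration parameter $\gamma_k$. Their main result, Theorem 3.6 of that paper, is that $\liminf_{k\to\infty}\|F_k\|=0$ if $F$ is Lipschitz continuous and uniformly monotone and (1.1) is solvable.

The proof of Halilu et al. (2021), which is the only earlier proof of this theorem known to us, follows the usual pattern. It bounds $\gamma_k$, establishes descent, and bounds the sequences $x_k$, $F_k$, $d_k$, $z_k$ and $F(z_k)$ in turn. It then shows that $x_k-z_k\to0$ and finishes by contradiction. Jin et al. (2024) analyse a general class of projection methods in a similar way. They also obtain rates from a lower bound on the step length and a further estimate of $\|F(z_k)\|$.

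The closest direct argument that we know is Theorem 3.4 of Yoon et al. (2026), which proves a one-step inequality for the unconstrained iteration. It assumes $\|F(z_k)-F_k\|\le A\|F_k\|$ with $A\le1$, and derives from this a lower bound on $\lambda_k$. Its uniformly monotone case also uses Young's inequality with a tuned parameter. Those authors trace linear convergence of this type of iteration to Solodov and Tseng (1996). The steps accepted by HDDM need not satisfy their condition (see Sect. 4).

Our proof rests on a choice of which term to keep. For a solution $\bar x$, the hyperplane projection reduces the squared distance to $\bar x$ by exactly

$$\lambda_k^2\|F(z_k)\|^2+2\lambda_kF(z_k)^T(z_k-\bar x). \tag{1.4}$$

The usual proof keeps the first term, and must then control the denominator in (1.3). We keep only the second. Under the assumptions of the theorem it is at least a constant times $\lambda_k\|F(z_k)\|^2$. This product is the numerator in (1.3), which is the quantity that the line search bounds from below.

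The individual tools are known. Identity (1.4) underlies the hyperplane projection technique, and lower bounds for backtracking steps are classical. It is also standard that a Lipschitz continuous, uniformly monotone mapping is cocoercive. Cocoercivity was used for variational inequalities by Zhu and Marcotte (1996), and in projective splitting by Johnstone and Eckstein (2018, 2019). Table 1 shows the steps that our combination of these tools avoids.

**Table 1** Ingredients of the convergence proofs. The second and third analyses concern other algorithms and also cover merely monotone mappings.

| Analysis | Treats the HDDM line search | Estimates or assumes the size of $\Vert d_k\Vert/\Vert F_k\Vert$ | Needs a uniform bound on $F(z_k)$ or a lower bound on $\lambda_k$ | Argues by contradiction |
|---|---|---|---|---|
| Halilu et al. (2021) | yes | yes | yes | yes |
| Jin et al. (2024) | no | yes | yes | yes |
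| Yoon et al. (2026) | no | direction is $-F_k$ | yes | no |
| This article | yes | no | no | no |

For a solvable problem (1.1) with $F$ Lipschitz continuous and uniformly monotone, our contributions are as follows.

- The convergence theorem for both methods is proved by one lemma and one chain of inequalities.
- Its conclusion is strengthened to $\sum_k\|F_k\|^2<\infty$ and Q-linear convergence, with explicit constants that do not depend on $\gamma_k$.
- An incorrect backtracking step in the original proof is repaired.

Section 2 states the algorithms and Sect. 3 contains the proof. Section 4 gives an example on the line search, and Sect. 5 concludes.

## 2 Preliminaries and algorithms

Let $P_\Omega[x]$ be the point of $\Omega$ nearest to $x$. It satisfies $(x-P_\Omega[x])^T(y-P_\Omega[x])\le0$ for all $y\in\Omega$, and therefore

$$\|P_\Omega[x]-y\|\le\|x-y\|,\qquad\forall y\in\Omega. \tag{2.1}$$

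We state the two methods of Halilu et al. (2021) together. DDDM is the case $t=1$, and HDDM is the case $t\in(1,2)$.

**Algorithm 1** (DDDM and HDDM)

**Input:** $x_0\in\Omega$, $\rho\in(0,1)$, $\sigma>0$, $\xi>0$ and $t\in[1,2)$. Put $\gamma_0=1$, $t_0=1$, and $t_k=t$ for $k\ge1$. Start with $k=0$.

**Step 1:** If $F_k=0$, stop. Otherwise put $d_k=-t_k\gamma_k^{-1}F_k$.

**Step 2:** Let $\alpha_k$ be the first of the numbers $\alpha=\xi,\xi\rho,\xi\rho^2,\dots$ for which $\mu=\alpha+\alpha^2\gamma_k$ satisfies

$$-F(x_k+\mu d_k)^Td_k\ge\sigma\mu\|d_k\|^2. \tag{2.2}$$

**Step 3:** Put $\mu_k=\alpha_k+\alpha_k^2\gamma_k$ and $z_k=x_k+\mu_kd_k$.

**Step 4:** Put $x_{k+1}=P_\Omega[x_k-\lambda_kF(z_k)]$, with $\lambda_k$ given by (1.3).

**Step 5:** With $s_k=z_k-x_k=\mu_kd_k$ and $y_k=F(z_k)-F_k$, put

$$\gamma_{k+1}=\frac{\|s_k\|^2\|y_k\|^2}{(y_k^Ts_k)^2}. \tag{2.3}$$

Increase $k$ by one and return to Step 1.

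The original algorithms also stop when $\|F_k\|\le\epsilon$, or when $z_k\in\Omega$ and $\|F(z_k)\|\le\epsilon$. These tests only truncate the sequence, so the estimates below hold for every iteration that is completed, whether or not the tests are used.

## 3 Convergence analysis

We use the hypotheses of Halilu et al. (2021).

**Assumption 3.1**

(A1) There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(A2) $F$ is uniformly monotone with constant $c>0$.

(A3) Problem (1.1) has a solution $\bar x\in\Omega$.

**Remark 3.2** Since $F(\bar x)=0$, (A2) and (A1) give the cocoercivity inequality

$$F(z)^T(z-\bar x)\ge c\|z-\bar x\|^2\ge\frac{c}{L^2}\|F(z)\|^2,\qquad\forall z\in\mathbb R^n. \tag{3.1}$$

**Lemma 3.3** *Suppose that (A1) holds, $F_k\ne0$ and $\gamma_k>0$. Then Step 2 terminates, and*

$$F(z_k)^T(x_k-z_k)\ge\sigma h_*^2\|F_k\|^2,\qquad\text{where}\quad h_*=\min\Big\{\xi^2,\frac{\rho^2}{L+\sigma}\Big\}. \tag{3.2}$$

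*Proof* The trial point belonging to $\alpha$ is $z=x_k-hF_k$, where $h=h(\alpha)=t_k(\alpha/\gamma_k+\alpha^2)$. Multiplied by $\mu$, the test (2.2) reads

$$F(z)^T(x_k-z)\ge\sigma\|x_k-z\|^2. \tag{3.3}$$

By (A1) and $F_k=(x_k-z)/h$,

$$F(z)^T(x_k-z)\ge F_k^T(x_k-z)-L\|x_k-z\|^2=\Big(\frac1h-L\Big)\|x_k-z\|^2.$$

So every trial with $h\le1/(L+\sigma)$ is accepted. As $h(\xi\rho^m)\to0$, the search terminates.

If the first trial is accepted, then $h(\alpha_k)=h(\xi)\ge\xi^2$, because $t_k\ge1$. Otherwise $\alpha_k/\rho$ was rejected, and $h(\alpha_k)\ge\rho^2h(\alpha_k/\rho)>\rho^2/(L+\sigma)$. Thus $\|x_k-z_k\|\ge h_*\|F_k\|$, and (3.3) gives (3.2). □

**Theorem 3.4** *Suppose that (A1)–(A3) hold, and let $C=2c\sigma h_*^2/L^2$. Then Algorithm 1 is well defined, and every iteration satisfies*

$$\|x_k-\bar x\|^2-\|x_{k+1}-\bar x\|^2\ge C\|F_k\|^2. \tag{3.4}$$

*Consequently, either the algorithm stops at a solution of (1.1), or*

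$$\sum_{k=0}^\infty\|F_k\|^2\le\frac{\|x_0-\bar x\|^2}{C},\qquad\text{and in particular}\qquad\lim_{k\to\infty}\|F_k\|=0. \tag{3.5}$$

*Proof* Let $F_k\ne0$ and $\gamma_k>0$. By (3.2), $F(z_k)\ne0$, $\lambda_k>0$ and $s_k\ne0$. Then $y_k^Ts_k>0$ by (A2), so $\gamma_{k+1}$ is defined and positive. Since $\gamma_0=1$, the algorithm is well defined by induction.

Put $w=x_k-\lambda_kF(z_k)$. By (2.1), $\|x_{k+1}-\bar x\|\le\|w-\bar x\|$, and by (1.3), $F(z_k)^Tw=F(z_k)^Tz_k$. Expanding the square of $x_k-\bar x=(w-\bar x)+\lambda_kF(z_k)$ and dropping $\lambda_k^2\|F(z_k)\|^2$ gives the first line of

$$\begin{aligned}
\|x_k-\bar x\|^2-\|x_{k+1}-\bar x\|^2
&\ge2\lambda_kF(z_k)^T(z_k-\bar x)\\
&\ge\frac{2c}{L^2}\,\lambda_k\|F(z_k)\|^2&&\text{by (3.1)}\\
&=\frac{2c}{L^2}\,F(z_k)^T(x_k-z_k)&&\text{by (1.3)}\\
&\ge C\|F_k\|^2&&\text{by (3.2).}
\end{aligned}$$

This is (3.4). If the algorithm stops, then $F_k=0$ and $x_k\in\Omega$. Otherwise, summing (3.4) over $k$ gives (3.5). □

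Theorem 3.4 contains Theorem 3.6 of Halilu et al. (2021) for HDDM, and their Remark 3.7 for DDDM. The rest of this section records further consequences.

**Corollary 3.5** *Suppose that (A1)–(A3) hold. Then $q=1-c^2C$ lies in $(1/2,1)$, and every iteration satisfies*

$$\|x_{k+1}-\bar x\|^2\le q\,\|x_k-\bar x\|^2.$$

*Proof* By (A2) and the Cauchy–Schwarz inequality, $\|F_k\|\ge c\|x_k-\bar x\|$. Insert this in (3.4). Since $c\le L$ and $h_*<1/(L+\sigma)$, we have $0<c^2C<2\sigma L/(L+\sigma)^2\le1/2$. □

**Remark 3.6** The proofs use only $\gamma_k>0$ and $t_k\ge1$. Theorem 3.4 and Corollary 3.5 therefore hold, with the same constants, for any such sequences. This includes every rule for updating $t_k\in(1,2)$ during the iteration, an extension that Halilu et al. (2021) proposed for future work.

**Remark 3.7** Suppose that (A1) and (A3) hold but $F$ is only monotone. Formula (2.3) may then be undefined, so let the $\gamma_k$ be arbitrary positive numbers. Lemma 3.3 still applies. The second term of (1.4) is nonnegative, and one can keep the first term, as in the classical argument. With $h=h(\alpha_k)\ge h_*$, (A1) gives $\|F(z_k)\|\le(1+Lh)\|F_k\|$. Hence, by (1.3) and (3.3),

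$$\lambda_k\|F(z_k)\|\ge\frac{\sigma h^2}{1+Lh}\|F_k\|\ge\frac{\sigma h_*^2}{1+Lh_*}\|F_k\|.$$

So (3.4) and (3.5) remain true with $C=\sigma^2h_*^4/(1+Lh_*)^2$.

## 4 A numerical example

The following exact computation supports two statements made in Sect. 1. Let $\Omega=\mathbb R^2$ and

$$F(x)=\begin{pmatrix}1&-4\\4&1\end{pmatrix}x.$$

Assumption 3.1 holds with $c=1$, $L=\sqrt{17}$ and $\bar x=0$. Take $\xi=1$, $\rho=\sigma=1/2$ and any $x_0\ne0$. For $k=0$, the test (2.2) becomes $1-\mu\ge\mu/2$, that is, $\mu\le2/3$. The trial values of $\mu$ are $2$, $3/4$ and $5/16$, so $\mu_0=5/16$.

First, the proof of Theorem 3.6 in Halilu et al. (2021) asserts that $\rho^{-1}\mu_k$ fails the test whenever $\mu_k\ne\xi$. Here $\rho^{-1}\mu_0=5/8$ passes it. The reason is that the search multiplies $\alpha$ by $\rho$, so $\mu$ can shrink by a factor close to $\rho^2$. The slip does not affect the truth of their theorem, and the factor $\rho^2$ in Lemma 3.3 corrects it.

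Second,

$$\|F(z_0)-F_0\|=\frac{5\sqrt{17}}{16}\|F_0\|>\|F_0\|.$$

The accepted step thus violates the condition of Yoon et al. (2026), and their theorem does not cover Algorithm 1 even in the absence of constraints.

## 5 Conclusion

For a Lipschitz continuous, uniformly monotone mapping with a zero in $\Omega$, the convergence of DDDM and HDDM follows from two facts. The line search bounds the numerator of $\lambda_k$ from below by a fixed multiple of $\|F_k\|^2$. Cocoercivity shows that the squared distance to the solution falls by at least a fixed multiple of that numerator. Together they prove the theorem of Halilu et al. (2021) in full and give a linear rate. The constants are worst-case bounds that ignore $\gamma_k$ and $t_k$, so they do not explain the practical advantage reported for HDDM. A rate that reflects these parameters would be of interest.
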